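\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Defensive Forecasting\\ with the Optimal Number of Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A defensive forecaster defeats a gambling strategy by finding out how it
would bet against various forecasts. We determine how many such
evaluations are needed. With $d$ labels, keeping the gambler's capital
below a constant for $N$ rounds takes
$\Theta\bigl(\ln\binom{d+N}{d}\bigr)$ evaluations per round, uniformly in
$d$ and $N$. The upper bound holds for all gambling strategies that do not
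risk bankruptcy, continuous or not. The lower bound holds even for
continuous strategies and labels fixed in advance. For binary labels and
$m_n$ evaluations on round $n$, the capital can be kept bounded forever,
almost surely, if and only if $\sum_n4^{-m_n}<\infty$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Vovk, Takemura and Shafer \cite{VTS} base defensive forecasting on the
following game. We leave out their objects $x_n$, which can be absorbed
into Skeptic's moves.
\begin{tabbing}
\qquad\=\quad\=\kill
\>$\K_0:=1$.\\
\>FOR $n=1,2,\dots$:\\
\>\>Skeptic chooses a continuous stake function $S_n:[0,1]\to\R$.\\
\>\>Forecaster chooses a forecast $p_n\in[0,1]$.\\
\>\>Reality chooses a label $y_n\in\{0,1\}$.\\
\>\>$\K_n:=\K_{n-1}+S_n(p_n)(y_n-p_n)$.
\end{tabbing}
Their Theorem~1 says that Forecaster can stop the capital $\K_n$ from ever
increasing. There are versions for any finite number $d$ of labels
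\cite{Levin,VNTS} and, if Forecaster randomizes, for discontinuous $S_n$
\cite{VS,Vovk}. All of them let Forecaster see the whole function $S_n$.
A forecasting algorithm, however, can only evaluate $S_n$ at finitely many
points. Finding the forecasts efficiently when there are many labels is
part of the first research problem posed in \cite{VTS}.

The current approach \cite{Zhang,FP1,FP2} assumes that the bets are
bounded, and looks for a randomized forecast under which Skeptic's
expected gain is at most $\alpha$ for every label. This takes
$O(\alpha^{-2}\ln d)$ evaluations with multiplicative weights \cite{FS}
and $O(d\ln(2/\alpha))$ with cutting planes \cite{NY,NOR}. To make the
gains over $N$ rounds add up to a constant one takes $\alpha$ of order
$1/N$.

We improve these bounds to optimal ones. For $d\ge2$ and real $t\ge1$ put
\[
  H(d,t):=\min(d,t)\,\bigl(1+|\ln(d/t)|\bigr).
\]
For integer $t$ this is within constant factors of $\ln\binom{d+t}{d}$.
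Note that $H\ge1$ and that $H(d,t)/t$ decreases in $t$. Up to absolute
constants, the numbers of evaluations per round are as follows.
\begin{center}
\begin{tabular}{lll}
Goal & Approach above & Optimal\\\hline
bounded capital for $N$ rounds & $\min(N^2\ln d,\ d\ln N)$ & $H(d,N)$\\
gain $\le\alpha$ on bounded bets
  & $\min(\alpha^{-2}\ln d,\ d\ln(2/\alpha))$ & $H(d,\alpha^{-2})$
\end{tabular}
\end{center}

In \S\ref{sec:game} we define the game with evaluations. In
\S\ref{sec:upper} we prove the main result, the upper bound. Its key step
is a Gr\"unbaum-type inequality for an average of information projections,
which combines the advantages of multiplicative weights and cutting
planes. In \S\ref{sec:lower} we prove the matching lower bound and find
the exact threshold in the binary game. In \S\ref{sec:simple} we give a
simple algorithm that is optimal when the labels are very numerous.
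Earlier work, including the ideas we borrow, is discussed in
\S\ref{sec:related}.

\section{The gambling framework with evaluations}\label{sec:game}

Let $\Y$ be a set of $d\ge2$ labels and $\Delta$ the set of probability
vectors on $\Y$. We write $\ip pf:=\sum_yp(y)f(y)$. For a function
$S:\Delta\times\Y\to\R$ we write $S(p)$ for the vector $S(p,\cdot)$.
An \emph{evaluation} of $S$ at $p$ returns this vector.
\begin{tabbing}
\qquad\=\quad\=\quad\=\kill
\textsc{Forecasting Game with Evaluations}\\
\>$\K_0:=1$.\\
\>FOR $n=1,2,\dots$:\\
\>\>Skeptic chooses, and hides from Forecaster, $S_n:\Delta\times\Y\to\R$\\
\>\>\>with $\ip p{S_n(p)}\le0$ and $\K_{n-1}+S_n(p,y)\ge0$ for all $p,y$.\\
\>\>Forecaster evaluates $S_n$ at finitely many points, chosen adaptively,\\
\>\>\>and announces a finitely supported distribution $P_n$ on $\Delta$.\\
\>\>Reality, who knows $S_n$ and $P_n$, chooses $y_n\in\Y$.\\
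\>\>The forecast $p_n$ is drawn from $P_n$.\\
\>\>$\K_n:=\K_{n-1}+S_n(p_n,y_n)$.
\end{tabbing}
The conditions on $S_n$ say that the bets are at best fair and that
Skeptic does not risk bankruptcy. The latter is the restriction in Game~I
of \cite{VTS}, and it is what makes a large capital evidence against the
forecasts. Unless we say otherwise, probabilities refer to Forecaster's
randomization, with arbitrary fixed strategies for his opponents.

Randomization is needed here even against a continuous Skeptic. In the
binary game consider the stake function equal to $\K_{n-1}$ for $p<1/2$
and to $-\K_{n-1}$ for $p\ge1/2$, as in Dawid's example \cite{Dawid}.
A deterministic Forecaster touches finitely many points, counting his
forecast. He therefore behaves in the same way against a continuous
function, bounded by $\K_{n-1}$ in absolute value, that has the same
values at those points. Reality can then multiply the capital by at least
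$3/2$ on every round.

\section{Defeating Skeptic with few evaluations}\label{sec:upper}

\begin{theorem}\label{thm:main}
Let $a>0$ and $\epsilon_1,\epsilon_2,\ldots\in(0,1]$. Forecaster has a
strategy that makes at most $100\,H(d,1/\epsilon_n)$ evaluations on round
$n$, concentrates $P_n$ on the evaluated points, and ensures, for all $n$
and all $y\in\Y$,
\begin{equation}\label{eq:main}
  \int\ln\bigl(a+\K_{n-1}+S_n(p,y)\bigr)\,P_n(dp)
  \le\ln(a+\K_{n-1})+\epsilon_n .
\end{equation}
\end{theorem}

Thus $\ln(a+\K_n)$ is a supermartingale up to the errors $\epsilon_n$.
Neither continuity nor an upper bound on $S_n$ is assumed. The logarithm
cannot be dropped. Indeed, if Skeptic always stakes everything on a least
likely label and $P_n$ has $m$ atoms, some label multiplies his expected
capital by at least $d/m$.

We prove the theorem in \S\S\ref{sub:centre}--\ref{sub:strategy}. Fix a
round $n$ and put $\epsilon:=\epsilon_n$, $t:=1/\epsilon$, and
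\[
  F(p,y):=\frac{a+\K_{n-1}+S_n(p,y)}{a+\K_{n-1}} .
\]
We will use only that $F>0$ and $\ip p{F(p)}\le1$ for all $p$. The goal is
a distribution $P$ with
\begin{equation}\label{eq:goal}
  \int\ln F(p,y)\,P(dp)\le\epsilon\qquad\text{for all }y\in\Y.
\end{equation}

\subsection{The size and the centre of a set of forecasts}\label{sub:centre}

Let $D(r\|x):=\sum_yr(y)\ln(r(y)/x(y))$. This function is jointly convex.
By Jensen's inequality and $\ln z\le z-1$, all $r,q\in\Delta$ and
$\psi\in\R^{\Y}$ satisfy
\begin{equation}\label{eq:gibbs}
  D(r\|q)\ge\ip r\psi-\ln\ip q{e^\psi}\ge\ip r\psi+1-\ip q{e^\psi}.
\end{equation}
We need two more standard facts.
\begin{itemize}
\item (Csisz\'ar \cite{Csiszar}.) Let $V\subseteq\Delta$ be nonempty,
compact and convex, and let $x\in\Delta$ have positive coordinates. Then
$D(V\|x):=\min_{r\in V}D(r\|x)$ is attained at a unique point $q$, the
\emph{projection} of $x$ onto $V$, and
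\begin{equation}\label{eq:pyth}
  D(r\|x)-D(V\|x)\ge D(r\|q)\qquad\text{for all }r\in V.
\end{equation}
\item (Pr\'ekopa \cite{Prekopa}.) Integrating a log-concave function on
$\R^k\times\R$ over its first argument gives a log-concave function on
$\R$.
\end{itemize}

Put $\lambda:=24t$ and $b:=\min(d,\lfloor t\rfloor+1)\ge2$. Split $\Y$
into nonempty blocks $\Y_1,\dots,\Y_b$ of size at most
$\lceil d/b\rceil$. Let $U$ be the set of probability vectors in $\R^b$
with positive coordinates, and $\pi$ the uniform probability measure on
$U$. For $u\in U$ define $x_u\in\Delta$ by $x_u(y):=u_j/|\Y_j|$ for
$y\in\Y_j$.

Let $V\subseteq\Delta$ be nonempty, compact and convex, and let $q_V(u)$
be the projection of $x_u$ onto $V$. By compactness and uniqueness, $q_V$
is continuous. Define the \emph{size} of $V$ and a probability measure on
$U$ by
\[
  \Phi(V):=\int e^{-\lambda D(V\|x_u)}\,\pi(du),
  \qquad
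  \pi_V(du):=\frac{e^{-\lambda D(V\|x_u)}}{\Phi(V)}\,\pi(du).
\]
The \emph{centre} of $V$ is the point $\int q_V(u)\,\pi_V(du)\in V$. We
have $\Phi(\Delta)=1$, and we set $\Phi(\emptyset):=0$. In the next three
lemmas $V$ is any such set and $p$ is its centre.

Unlike volume, size is bounded below on nonempty sets.

\begin{lemma}\label{lem:size}
$\Phi(V)\ge e^{-26H(d,t)}$.
\end{lemma}
\begin{proof}
Take $r\in V$ and let $\bar r_j:=r(\Y_j)$. Since $r(y)\le\bar r_j$ on
$\Y_j$,
\[
  D(V\|x_u)\le D(r\|x_u)
  \le\ln\lceil d/b\rceil+\sum_j\bar r_j\ln(\bar r_j/u_j).
\]
Let $\kappa:=b/(\lambda+b)$. The set $(1-\kappa)\bar r+\kappa U\subseteq U$
has $\pi$-measure $\kappa^{b-1}$. On this set the last sum is at most
$-\ln(1-\kappa)\le b/\lambda$. Hence
\[
  -\ln\Phi(V)\le\lambda\ln\lceil d/b\rceil+b+b\ln(1+\lambda/b).
\]
If $t\ge d$, then $b=d$, and the right-hand side is at most
$d(1+\ln(25t/d))\le5H(d,t)$. If $t<d$, then $t<b\le2t$, and it is at most
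$24t\ln(2d/t)+2t(1+\ln25)\le26H(d,t)$.
\end{proof}

Like volume, it satisfies Gr\"unbaum's inequality.

\begin{lemma}\label{lem:grunbaum}
For every $f\in\R^{\Y}$,
\[
  \Phi\bigl(\{r\in V:\ip rf\le\ip pf\}\bigr)\ge\Phi(V)/e.
\]
\end{lemma}
\begin{proof}
For $s\ge s_0:=\min_{r\in V}\ip rf$ let $V_s:=\{r\in V:\ip rf\le s\}$ and
$\phi(s):=\Phi(V_s)/\Phi(V)>0$. The function $(u,s)\mapsto D(V_s\|x_u)$ is
convex on $U\times[s_0,\infty)$. This is because $D$ is jointly convex,
$x_u$ is linear in $u$, and the set $\{(r,s):r\in V_s\}$ is convex. By
Pr\'ekopa's theorem, $\ln\phi$ is concave on $[s_0,\infty)$.

Let $X:=\ip{q_V(u)}f$, where $u$ has distribution $\pi_V$. Then
$\E X=\ip pf$. Let $\Gamma$ be the distribution function of $X$. If
$X\le s$, then $q_V(u)\in V_s$, and so $D(V_s\|x_u)=D(V\|x_u)$.
Integrating over such $u$ gives $\phi(s)\ge\Gamma(s)$. Since
$\Prob\{\Gamma(X)\le z\}\le z$ for $z\in[0,1]$, Jensen's inequality yields
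\[
  \ln\phi(\E X)\ge\E\ln\phi(X)\ge\E\ln\Gamma(X)
  \ge\int_0^1\ln z\,dz=-1. \qedhere
\]
\end{proof}

\subsection{The effect of one evaluation}

Size is not additive, so a large part of $V$ on one side of the centre
does not by itself make the other side small. The next lemma shows that
the part on which Skeptic's bet is appreciably profitable is nevertheless
small.

\begin{lemma}\label{lem:cut}
The set $V^+:=\{r\in V:\ip r{\ln F(p)}\ge\epsilon\}$ satisfies
$\Phi(V^+)\le\frac34\Phi(V)$.
\end{lemma}
\begin{proof}
We may assume $V^+\ne\emptyset$. Define three vectors coordinatewise:
\[
  g:=F(p)^{1/8},\qquad
  w:=\max(g-\tfrac32,0),\qquad
  f:=-\ln\bigl(2-\min(g,\tfrac32)\bigr).
\]
They satisfy
\begin{equation}\label{eq:scalar}
  e^{-f}+g=2+w,\qquad f+16w\le(g^8-1)/8 .
\end{equation}
The identity is immediate. For the inequality, regard the right-hand side
minus the left-hand side as a continuous function of $g>0$. It vanishes at
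$g=1$. Its derivative is $g^7-1/(2-g)$ for $g<3/2$ and $g^7-16$ for
$g>3/2$. On $(0,1]$ the derivative is nonpositive, as
$g^7(2-g)\le g(2-g)\le1$. On $[1,3/2)$ it is nonnegative, as $g^7(2-g)$
increases there. On $(3/2,\infty)$ it is positive, as $(3/2)^7>16$. This
proves \eqref{eq:scalar}.

Put $\beta:=\ip pw$. From \eqref{eq:scalar} and $\ip p{g^8}\le1$ we get
$\ip pf\le-16\beta$. Let $V^-:=\{r\in V:\ip rf\le\ip pf\}$, which contains
$p$. For $u\in U$ write $q:=q_V(u)$ and
\[
  A^\pm(u):=D(V^\pm\|x_u)-D(V\|x_u)\ge0 .
\]
Apply \eqref{eq:pyth} and \eqref{eq:gibbs} first to $r=q_{V^-}(u)$ with
$\psi=-f$, and then to $r=q_{V^+}(u)$ with $\psi=\ln g$. This gives
\[
  A^-\ge16\beta+1-\ip q{e^{-f}},\qquad A^+\ge\epsilon/8+1-\ip qg .
\]
Adding, and using the identity in \eqref{eq:scalar}, we obtain
\[
  A^-+A^+\ge\epsilon/8+16\beta-\ip qw .
\]
Under $\pi_V$ the nonnegative variable $\ip qw$ has mean $\beta$. It
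therefore exceeds $16\beta$ with probability at most $1/16$. Outside that
event, $\lambda(A^-+A^+)\ge\lambda\epsilon/8=3$. As $z+z'\le1+zz'$ for
$z,z'\in[0,1]$,
\begin{align*}
  \frac{\Phi(V^-)+\Phi(V^+)}{\Phi(V)}
  &=\int\bigl(e^{-\lambda A^-}+e^{-\lambda A^+}\bigr)\,d\pi_V\\
  &\le1+\int e^{-\lambda(A^-+A^+)}\,d\pi_V\le1+e^{-3}+\frac1{16}.
\end{align*}
By Lemma~\ref{lem:grunbaum},
$\Phi(V^+)/\Phi(V)\le1+e^{-3}+1/16-1/e<3/4$.
\end{proof}

\subsection{Forecaster's strategy}\label{sub:strategy}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Start with $V_0:=\Delta$. While $V_{i-1}\ne\emptyset$, evaluate $F$ at the
centre $p^i$ of $V_{i-1}$ and set
\[
  V_i:=\{r\in V_{i-1}:\ip r{\ln F(p^i)}\ge\epsilon\}.
\]
If the $i$th evaluation takes place, Lemmas \ref{lem:size} and
\ref{lem:cut} give $e^{-26H(d,t)}\le(3/4)^{i-1}$. So $V_m=\emptyset$ for
some
\[
  m\le1+\frac{26H(d,t)}{\ln(4/3)}\le100H(d,t).
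\]
Emptiness of $V_m$ means that
$\max_{r\in\Delta}\min_{i\le m}\ip r{\ln F(p^i)}<\epsilon$. By the minimax
theorem for the matrix $(\ln F(p^i,y))_{i,y}$, some distribution $P$ on
$\{p^1,\dots,p^m\}$ satisfies \eqref{eq:goal}. Forecaster knows this
matrix, so he can announce such a $P$.
\end{proof}

\subsection{Bounded capital and bounded bets}

If the labels were really drawn from the forecasts, Skeptic would reach
capital $C$ with probability at most $1/C$. Forecaster can come
arbitrarily close to this guarantee against an adversarial Reality.

\begin{corollary}\label{cor:ville}
If \eqref{eq:main} holds for all $n$ and $y$, with
$\sum_n\epsilon_n<\infty$, then $\sup_n\K_n<\infty$ almost surely.
Moreover, for any $N$, $C\ge1$ and $\gamma\in(0,1]$, Forecaster can ensure
\[
  \Prob\Bigl\{\max_{n\le N}\K_n\ge C\Bigr\}\le\frac{(1+\gamma)^2}{C}
\]
with at most $100H(d,CN/\gamma^2)\le100C\gamma^{-2}H(d,N)$ evaluations per
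round.
\end{corollary}
\begin{proof}
By \eqref{eq:main}, $\ln(1+\K_n/a)+\sum_{i>n}\epsilon_i$ is a nonnegative
supermartingale. Ville's maximal inequality gives
\[
  \Prob\Bigl\{\sup_n\K_n\ge C\Bigr\}
  \le\frac{1/a+\sum_n\epsilon_n}{\ln(1+C/a)} .
\]
Letting $C\to\infty$ proves the first claim. For the second, stop after
$N$ rounds, take $a:=C/\gamma$ and $\epsilon_n:=\gamma^2/(CN)$, and use
$\ln(1+\gamma)\ge\gamma/(1+\gamma)$.
\end{proof}

\begin{corollary}\label{cor:evi}
Let $S:\Delta\times\Y\to[-1,1]$ satisfy $\ip p{S(p)}\le0$ for all $p$, and
let $\alpha\in(0,1]$. With at most $400H(d,\alpha^{-2})$ evaluations of
$S$ one can find $P$ such that $\int S(p,y)\,P(dp)\le\alpha$ for all $y$.
\end{corollary}
\begin{proof}
Achieve \eqref{eq:goal} for $F:=1+\alpha S/2$ and $\epsilon:=\alpha^2/4$.
Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we have
$\ln F\ge\alpha S/2-\alpha^2/4$, and the claim follows.
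\end{proof}

For example, accuracy $\alpha=d^{-1/2}$ takes $O(d)$ evaluations, where
both of the earlier bounds give $O(d\ln d)$.

\section{Gambling strategies that are hard to defeat}\label{sec:lower}

Call a strategy for Skeptic \emph{plain} if
$S_n(p,y)=\K_{n-1}T_n(p,y)$, where the functions $T_n$ are fixed before
the game and are Lipschitz in $p$. In this section Forecaster may also
randomize privately when choosing where to evaluate.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c\in(0,1)$ with the following property.
Let $d\ge2$, $t\ge1$ and $N\ge1$. Suppose a strategy for Forecaster makes
at most $cNH(d,t)$ evaluations in total on the first $N$ rounds. Then
there are a plain strategy for Skeptic and a fixed sequence of labels for
which
\[
  \Prob\{\K_N\ge e^{cN/t}\}\ge1-2e^{-cN/t}.
\]
\end{theorem}

Take $t=N/A$, where $A\le N$ is a large constant. With $(c/A)H(d,N)$
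evaluations per round on average, the capital then reaches $e^{cA}$ with
probability close to one. So the order $H(d,N)$ in
Corollary~\ref{cor:ville} is optimal.

The same holds for Theorem~\ref{thm:main}. Inequality \eqref{eq:main} with
all $\epsilon_n=\epsilon\le c/2$ implies
$\E\ln(1+\K_N/a)\le\ln(1+1/a)+N\epsilon$. Taking $t=c/(2\epsilon)$ and
letting $N\to\infty$, we see that it cannot be ensured with
$(c^2/2)H(d,1/\epsilon)\le cH(d,t)$ evaluations per round.

\subsection{Hiding bits in a distribution}

\begin{lemma}\label{lem:tree}
Let $\delta:=3^{-19}/\sqrt t$. There are an integer
$J\ge\max(16,H(d,t)/2304)$, functions $f_1,\dots,f_J:\Y\to\{-1,1\}$ and,
for each $\sigma\in\{-1,1\}^J$, a distribution $r_\sigma\in\Delta$ and
numbers $\theta_1,\dots,\theta_J$, such that $\theta_i$ depends only on
$\sigma_1,\dots,\sigma_{i-1}$ and
\begin{equation}\label{eq:margin}
  \sigma_i\bigl(\ip{r_\sigma}{f_i}-\theta_i\bigr)\ge2\delta,
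  \qquad i=1,\dots,J.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mu:=\min(d,t)$. If $\mu<128$, put $B:=M:=1$. Otherwise put
$B:=\lfloor\mu/128\rfloor$ and $M:=64B$. In both cases
$\mu/256\le B\le M\le\min(\mu,d/2)$.

We first find $\xi_1,\dots,\xi_M\in\{-1,1\}^B$ such that
\begin{equation}\label{eq:kashin}
  \frac1M\sum_j|\ip{\xi_j}z|\ge\frac{\|z\|_2}4
  \qquad\text{for all }z\in\R^B.
\end{equation}
This is trivial if $M=1$. Otherwise choose the $\xi_j$ independently and
uniformly. For a unit vector $z$, the variable $\ip{\xi_1}z$ has second
moment $1$ and fourth moment at most $3$. So
$\E|\ip{\xi_1}z|\ge1/\sqrt3$ by H\"older's inequality. Let $\zeta_j$ be
independent random signs. Symmetrization and the contraction principle
\cite{LT} give
\[
  \E\sup_{\|z\|_2=1}
  \Bigl(\E|\ip{\xi_1}z|-\frac1M\sum_j|\ip{\xi_j}z|\Bigr)
  \le\frac2M\,\E\Bigl\|\sum_j\zeta_j\xi_j\Bigr\|_2
  \le2\sqrt{\frac BM}=\frac14 .
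\]
As $1/\sqrt3>1/2$, some choice satisfies \eqref{eq:kashin}.

The left-hand side of \eqref{eq:kashin} is the support function of the
compact convex set $\{M^{-1}\sum_j\tau_j\xi_j:\tau\in[-1,1]^M\}$. This set
therefore contains the Euclidean ball of radius $1/4$, and hence the cube
$[-\rho,\rho]^B$ with $\rho:=1/(4\sqrt B)$.

Let $\ell:=\lfloor\log_2(d/M)\rfloor\ge1$. Identify $M2^\ell$ of the
labels with the pairs $(j,v)\in\{1,\dots,M\}\times\{-1,1\}^\ell$. Let
$g_1,\dots,g_{B\ell}$ be the functions sending $(j,v)$ to the entries of
the matrix $\xi_jv^{\top}$, and let them equal $1$ on the other labels.
Draw $j$ uniformly, and then draw $v$ with independent coordinates of
prescribed means $\tau_{j,l}\in[-1,1]$. The $l$th column of the matrix
then has mean $M^{-1}\sum_j\tau_{j,l}\xi_j$. So every point of
$[-\rho,\rho]^{B\ell}$ equals $(\ip r{g_k})_k$ for some $r\in\Delta$.

Put $h:=16+\lfloor\log_9(t/B)\rfloor$ and $J:=B\ell h\ge16$. Identify the
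indices $i\le J$ with the pairs $(k,s)$, $k\le B\ell$, $s\le h$, in
lexicographic order. Choose $r_\sigma$, $f_{k,s}$ and $\theta_{k,s}$ so
that
\[
  \ip{r_\sigma}{g_k}=\rho\sum_{s=1}^h\sigma_{k,s}3^{-s},\qquad
  f_{k,s}=g_k,\qquad
  \theta_{k,s}=\rho\sum_{s'<s}\sigma_{k,s'}3^{-s'}.
\]
The left-hand side of \eqref{eq:margin} is at least
\[
  \rho\,3^{-s}/2\ge\rho\,3^{-h}/2\ge3^{-16}/(8\sqrt t)\ge2\delta.
\]
Finally, $3\ell\ge1+\ln(d/\mu)$ and $3h\ge1+\ln(t/\mu)$. One of these
logarithms is $|\ln(d/t)|$ and the other is $0$. Hence
$J\ge H(d,t)/(256\cdot9)$.
\end{proof}

\subsection{A Skeptic who discloses little}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In the notation of Lemma~\ref{lem:tree}, define for each $\sigma$
\begin{gather*}
  v_i(p):=\sigma_i(\ip p{f_i}-\theta_i),\qquad
  w_i(p):=\min\bigl(1,\max(0,1-v_i(p)/\delta)\bigr),\\
  \omega_i(p):=w_i(p)\prod_{j<i}(1-w_j(p)),\qquad
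  G_\sigma(p,y):=\sum_i\omega_i(p)\sigma_i\bigl(f_i(y)-\ip p{f_i}\bigr).
\end{gather*}
The weights $\omega_i$ are nonnegative and sum to $1-\prod_i(1-w_i)$. So
$G_\sigma$ is Lipschitz in $p$, $|G_\sigma|\le2$, and
$\ip p{G_\sigma(p)}=0$. If $\omega_i(p)>0$ then $v_i(p)<\delta$, and so
\eqref{eq:margin} gives
\begin{equation}\label{eq:drift}
  \ip{r_\sigma}{G_\sigma(p)}\ge\delta\sum_i\omega_i(p).
\end{equation}
Say that bit $i$ \emph{refutes} $p$ if $v_i(p)\le0$. In that case
$w_i(p)=1$. The weights then sum to $1$, and $G_\sigma(p)$ is determined
by $p$ and $\sigma_1,\dots,\sigma_i$.

Draw the pairs $(\sigma^n,y_n)$ independently, with $\sigma^n$ uniform and
$y_n$ distributed as $r_{\sigma^n}$. Let Skeptic play
$S_n:=\eta\K_{n-1}G_{\sigma^n}$, where $\eta:=\delta/32$. Since $P_n$ is
chosen before $y_n$ is seen, we may generate each round in the following
order: the evaluations, then $p_n$, then $y_n$.

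Treat $p_n$ as one more evaluation. The bits of $\sigma^n$ are covered at
the start of round $n$. To answer an evaluation at $p$, uncover further
bits in order until some uncovered bit refutes $p$ or none remain covered.
This determines the answer. Call a newly uncovered bit a \emph{success} if
it refutes the current $p$. The bit is a fair sign independent of all that
came before, and its threshold $\theta_i$ is already determined. So it is
a success with conditional probability at least $1/2$.

Each evaluation produces at most one success. If $c\le1/(16\cdot2304)$,
there are thus at most $NJ/16+N\le NJ/8$ successes in all. Call round $n$
\emph{lost} if no bit refutes $p_n$. On a lost round all $J$ bits are
uncovered. If at least $N/2$ rounds are lost, then at least
$k:=\lceil NJ/2\rceil$ bits are uncovered, and at most $k/4$ of the first
$k$ are successes. By the Azuma--Hoeffding inequality (pad the sequence
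with successes if it ends early), this has probability at most
$e^{-k/8}\le e^{-N}$.

Let $X_n:=G_{\sigma^n}(p_n,y_n)\in[-2,2]$. Condition on the earlier
rounds, on $\sigma^n$, and on $p_n$. By \eqref{eq:drift}, the conditional
mean of $X_n$ is nonnegative, and it is at least $\delta$ unless the round
is lost. A second application of the Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:sum}
  \Prob\Bigl\{\sum_{n\le N}X_n\ge N\delta/4\Bigr\}
  \ge1-e^{-N}-e^{-N\delta^2/128}.
\end{equation}
On this event
\[
  \ln\K_N\ge\eta\sum_{n\le N}X_n-4\eta^2N\ge N\delta^2/256.
\]
So $c:=3^{-38}/256$ works on average over the pairs $(\sigma^n,y_n)$, and
hence for some fixed choice of them.
\end{proof}

For large $N$, \eqref{eq:sum} also implies $\E\sum_nX_n\ge N\delta/5$.
Therefore no procedure making at most $cH(d,t)$ evaluations achieves an
accuracy $\alpha<\delta/10$ for all the functions $G_\sigma/2$. This shows
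that Corollary~\ref{cor:evi} is optimal up to a constant factor, for all
$d$ and all $\alpha$ below an absolute constant.

\subsection{The exact threshold for binary labels}

For two labels we can also determine the constant in front of the
logarithm.

\begin{theorem}\label{thm:binary}
Let $\Y=\{0,1\}$, and allow Forecaster $m_n\ge1$ evaluations on round $n$.
If $\sum_n4^{-m_n}<\infty$, he has a strategy ensuring $\sup_n\K_n<\infty$
almost surely. If $\sum_n4^{-m_n}=\infty$, then for each of his strategies
there are a plain strategy for Skeptic and a fixed sequence of labels for
which $\K_n\to\infty$ almost surely.
\end{theorem}
\begin{proof}
Identify a forecast with the probability it gives to $1$. Fix a round and
write $m:=m_n$.

For the first claim define $F$ as in \S\ref{sec:upper}. Say that $q$
\emph{points up} if $F(q,1)\ge F(q,0)$, and \emph{down} otherwise. Let
$h:=\pi/2^{m+1}$ and consider the grid $\sin^2(jh)$, $j=0,\dots,2^m$.
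Bisection on $j$ takes $m$ evaluations at interior grid points. It finds a
cell of the grid whose left end is $0$ or an evaluated point that points
up, and whose right end is $1$ or an evaluated point that points down.

If $r\in[0,1]$ is outside this cell and $q$ is the nearer end, then
$\ip r{F(q)}\le\ip q{F(q)}\le1$, and so $\ip r{\ln F(q)}\le0$. If
$r=\sin^2\chi'$ is in the cell, let $q=\sin^2\chi$ be an evaluated end,
with $\chi,\chi'\in[0,\pi/2]$. Then $|\chi'-\chi|\le h$ and
$\sin2\chi\ge\sin2h\ge h$, so
\[
  |r-q|=|\sin(\chi'-\chi)\sin(\chi'+\chi)|
  \le h(\sin2\chi+h)\le2h\sin2\chi .
\]
Using \eqref{eq:gibbs} and $q(1-q)=\frac14\sin^22\chi$, we get
\[
  \ip r{\ln F(q)}\le D(r\|q)\le\frac{(r-q)^2}{q(1-q)}
  \le16h^2\le40\cdot4^{-m}.
\]
The minimax theorem now gives \eqref{eq:main} with
$\epsilon_n=40\cdot4^{-m_n}$, and the first part of
Corollary~\ref{cor:ville} applies. (That part does not need
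$\epsilon_n\le1$.)

For the second claim let $\delta:=2^{-m-3}$. Independently on each round,
draw $\theta$ uniformly from $\{\delta,2\delta,\dots,1\}$ and let $y_n=1$
with probability $\theta$. Skeptic plays $S_n:=(\delta/8)\K_{n-1}G$, where
\[
  G(p,y):=\max\bigl(-1,\min(1,2(\theta-p)/\delta)\bigr)\,(y-p).
\]
The intervals $I_\theta:=(\theta-\delta/2,\theta+\delta/2)$ are disjoint.
For $p\notin I_\theta$ we have $G(p,y)=\pm(y-p)$.

Fix the past and Forecaster's private randomness. His behaviour on answers
of these two kinds is described by a binary tree with fewer than $2^m$
evaluation nodes and at most $2^m$ leaves, each carrying a distribution.
If some evaluation falls in $I_\theta$, the first to do so is a node of
this tree. So this happens for at most $2^m$ values of $\theta$. For the
other values he reaches a leaf, and the sum of $P_n(I_\theta)$ over these
values is at most the number of leaves. Hence $p_n\in I_\theta$ with
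probability at most $2^{m+1}\delta=1/4$.

Given $\theta$ and $p_n$, the mean of $G(p_n,y_n)$ is nonnegative, and it
is at least $\delta/2$ if $p_n\notin I_\theta$. Its mean given the past is
therefore at least $3\delta/8$. As $|G|\le1$ and $1/(1+z)\le1-z+2z^2$ for
$z\ge-1/2$,
\[
  \E(\K_{n-1}/\K_n\mid\text{past})
  \le1-\frac{3\delta^2}{64}+\frac{2\delta^2}{64}=1-4^{-m_n-6}.
\]
So $1/\K_n$ is a nonnegative supermartingale whose mean tends to $0$, and
$\K_n\to\infty$ almost surely. By Fubini's theorem this holds for some
fixed values of the $\theta$'s and the labels.
\end{proof}

\section{A simple algorithm for many labels}\label{sec:simple}

The strategy of \S\ref{sec:upper} computes integrals of projections. When
$d$ is large, an elementary rule does as well. Let $F$ be as in
\S\ref{sec:upper}.
\begin{tabbing}
\qquad\=\quad\=\kill
\textsc{Iteration Algorithm} (round $n$, with $m$ evaluations)\\
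\>Let $p^0$ be the uniform distribution on $\Y$.\\
\>FOR $i=0,\dots,m-1$:\\
\>\>$p^{i+1}(y):=p^i(y)F(p^i,y)/\ip{p^i}{F(p^i)}$ for all $y$.\\
\>Output $p^i$ with $i$ uniform on $\{0,\dots,m\}$.
\end{tabbing}
For the analysis, define $p^{m+1}$ by the same formula. The denominators
are at most $1$, so $F(p^i,y)\le p^{i+1}(y)/p^i(y)$. Therefore
\[
  \frac1{m+1}\sum_{i=0}^m\ln F(p^i,y)
  \le\frac1{m+1}\ln\frac{p^{m+1}(y)}{p^0(y)}\le\frac{\ln d}{m+1}.
\]
The algorithm thus achieves \eqref{eq:goal} with at most
$\epsilon^{-1}\ln d$ evaluations, each followed by $O(d)$ arithmetic
operations. This count is of the optimal order when
$d\ge\epsilon^{-1-\gamma}$ for a fixed $\gamma>0$. It exceeds the optimum
by a factor of order $\ln d$ when $d$ is close to $1/\epsilon$.

\section{Related work and open problems}\label{sec:related}

The continuous form of defensive forecasting goes back to Levin
\cite{Levin}, and the randomized form to Foster and Vohra \cite{FV} and to
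Vovk and Shafer \cite{VS}. Our protocol is the randomized game of
\cite{Vovk} with limited access to Skeptic's move. These results have
stronger conclusions when access is unlimited: the forecasts are
deterministic, or nearly so, and the errors can be made arbitrarily small
at no cost. Sections \ref{sec:game} and \ref{sec:lower} show that
determinism and cost-free accuracy are both lost once evaluations are
counted.

The problem in Corollary~\ref{cor:evi} is known as an outgoing minimax
problem \cite{FH}, an accuracy certificate \cite{NOR}, or an expected
variational inequality \cite{Zhang}. Zhang et al.\ \cite{Zhang} solve it
in polynomial time, and Farina and Perdomo \cite{FP1,FP2} use this for
defensive forecasting. They treat general convex sets. We treat the
simplex and count only evaluations.

The expression $\alpha^{-2}\ln(d\alpha^2)$ appears in the work of
Gr{\o}nlund, Larsen and Mathiasen \cite{GLM} as the optimal number of
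hypotheses in a boosted classifier. They first make order
$\alpha^{-2}\ln d$ calls to the base learner, and then prune the mixture
using Spencer's discrepancy theorem. Corollary~\ref{cor:evi} attains the
smaller number in the calls themselves. In convex optimization, the
transition between dimension-free and cutting-plane rates is studied for
Euclidean geometry in \cite{All}. Rates for other pairs of norms are found
up to logarithmic factors in \cite{BGMM,MG}. The second of these papers
also works with deep cuts through suitably selected points.

Several of our tools are borrowed. Cutting until nothing remains and then
passing to the dual is the scheme of \cite{NOR,Zhang}. The size $\Phi$ is
an entropic analogue of Hadwiger's integral for the Wills functional
\cite{Hadwiger}. Lemma~\ref{lem:grunbaum} adapts a known proof of
Gr\"unbaum's inequality \cite{Grunbaum} through log-concavity of a
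distribution function (cf.\ \cite{LV}). Inequality \eqref{eq:kashin} is a
weak form of Kashin's theorem \cite{Kashin}, and \eqref{eq:margin} is
sequential shattering in the sense of \cite{RST}. Disclosing a hidden
string only up to the first wrong guess is a standard device for oracle
lower bounds \cite{NY,BGP}. The algorithm of \S\ref{sec:simple} is
multiplicative weights with its usual telescoping argument, and it
resembles the averaging along an orbit in \cite{ZAFS}. What we believe to
be new is the centre of \S\ref{sub:centre} with
Lemmas~\ref{lem:size}--\ref{lem:cut}, and
Theorems~\ref{thm:main}--\ref{thm:binary}.

We leave two questions open:
\begin{itemize}
\item whether the bound of Theorem~\ref{thm:main} can be attained with
computations comparable to those of \S\ref{sec:simple} (we have not
analysed the running time of the strategy in \S\ref{sec:upper});
\item what replaces the base $4$ in Theorem~\ref{thm:binary} for three or
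more labels.
\end{itemize}

\end{document}
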